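# Safe Bandits with Many Non-Convex Constraints and Local Feedback Have √T Smoothed Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent maximizes an unknown reward under $M$ unknown smooth safety constraints. It knows one safe action, is guaranteed feedback only from constraints that are nearly violated, and must never act unsafely. Existing $\sqrt T$ guarantees with local feedback require the constraints to be affine, or inactive at the optimum. We show that a small random perturbation can replace these requirements. An adversary chooses arbitrary smooth constraints, and each then receives an independent Gaussian affine perturbation. We give an algorithm that is safe with high probability and has expected regret $\tilde O(\sqrt T)$ against the best reachable action. This holds in every fixed dimension $d$, with polylogarithmic dependence on $M$. It needs no convexity, monotonicity, constraint qualification or safety gap at the optimum. We also prove that the rate is optimal, that regret is linear without the perturbation, and that perturbing only the safety thresholds leaves regret $\Omega(T^{(d+1)/(d+3)})$.

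## 1. Introduction

In a safe bandit problem, the agent learns the reward and the set of allowed actions together, and it can learn about that set only from inside. For linear constraints, $\tilde O(\sqrt T)$ regret without violations is attainable (Amani et al., 2019; Moradipari et al., 2021; Hutchinson et al., 2023).

**Safety with Local Feedback:** Anonymous (2023) introduced a model with many constraints, each observed only on its own feedback set. Given one safe action per constraint, they obtain $\tilde O(\sqrt{MT})$ regret for affine constraints. They handle smooth constraints by a Taylor expansion at each safe action, assuming that the slack of the optimum exceeds the Taylor error on the whole feedback set.

With a linear reward, such an optimum already maximizes the reward over its feedback set. Their nonlinear result therefore leaves open the case in which safety limits the reward. Their bounds also grow polynomially in $M$, unless the constraints are assumed to be spread out in angle.

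**Prior Work on Nonlinear Constraints:** SafeOpt (Sui et al., 2015) finds a good action among those reachable with a fixed margin. Losalka & Scarlett (2024) bound cumulative regret when the constraint increases at a known minimum rate along a known coordinate. For finitely smooth kernels, their exponent of $T$ grows with $d$. For non-convex problems, barrier and primal-dual methods find stationary points (Usmanova et al., 2022; Usmanova & Levy, 2025).

**The Obstacle:** The best actions may lie behind a passage of slack $\epsilon$. Verifying the passage takes about $\epsilon^{-2}$ rounds, and it can be hidden in any of $\epsilon^{-(d-1)/2}$ places along a ridge. We ask whether such instances survive a small perturbation, in the sense of smoothed analysis (Spielman & Teng, 2004).

**Our contributions**

1. We give an algorithm, Atlas-UCB, that is safe on every smooth instance. Its regret is controlled by the number of approximately stationary cells at each scale (Theorem 3.5).
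2. We show that after an affine perturbation of the constraints, the expected number of these cells is bounded uniformly over scales and is polylogarithmic in $M$ (Theorem 4.3).
3. We deduce $\tilde O(\sqrt T)$ smoothed regret. Moreover, the time needed to chart the entire reachable set exceeds $t$ with probability $\tilde O(t^{-1/2})$ (Theorem 4.4). To our knowledge, this is the first smoothed analysis of safe exploration.
4. We prove the lower bounds stated in the abstract. We also show that a factor $\sigma^{-\Omega(d)}$ in the perturbation size $\sigma$ is unavoidable (Theorem 5.1).

*Table 1. Guarantees with stage-wise safety, in fixed dimension.*

| Work | Constraints | Main condition | Guarantee |
|---|---|---|---|
| Anonymous (2023) | $M$ affine | $M$ safe actions | $\tilde O(\sqrt{MT})$ |
| Anonymous (2023) | $M$ smooth | inactive at the optimum | $\tilde O(M+\sqrt T)$ |
| Sui et al. (2015) | kernel | reachable with a margin | near-optimal output |
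| Losalka & Scarlett (2024) | kernel | monotone constraint | kernel-dependent regret |
| **This work** | **$M$ smooth** | **small random perturbation** | $\tilde O(\sqrt T)$, **polylog in $M$** |

We use several existing ideas. These are barycentric spanners (Awerbuch & Kleinberg, 2004), optimistic subdivision (Kleinberg et al., 2008; Bubeck et al., 2011), and the parametrization of monotone sets due to Minty (1962). Theorem 4.3 is a quantitative relative of generic non-degeneracy in nonlinear programming (Spingarn & Rockafellar, 1979) and of quantitative Sard theorems (Yomdin, 1983). Cucker et al. (2019) bound the smoothed cost of subdividing around a polynomial hypersurface by a related cell-by-cell argument. Cortild & Cartis (2026) give smoothed analyses of classical optimization methods.

## 2. Problem Formulation

**Notation.** $\|\cdot\|$ is the sup norm and $B(x,r)$ is its closed ball. Cubes are axis-parallel. For a power of two $r\le1$, a *dyadic $r$-cube* is a closed cell of the grid of mesh $r$ in $[0,1]^d$. The action set $D\subseteq[0,1]^d$ is known, compact and convex, with nonempty interior. The horizon is $T\ge2$.

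**Reward Model.** In round $t$ the agent plays $x_t\in D$ and observes $f_0(x_t)+\eta_t^0$. The main example is $f_0(x)=\mu^\top x$.

**Safety Constraints.** An action is *safe* if $f_i(x)\le0$ for all $i\in[M]$. The agent observes the pair $(i,f_i(x_t)+\eta^i_t)$ exactly when $x_t\in\Gamma_i$. The functions $f_i$ and the feedback sets $\Gamma_i$ are unknown.

**Assumption 2.1 (Noise).** Each $\eta^i_t$ is 1-sub-Gaussian given the instance, the past and $x_t$.

**Assumption 2.2 (Smoothness).** For a known $\Lambda\ge1$, all $0\le i\le M$ and all $x,y\in D$, we have $\|\nabla f_i(x)\|_1\le\Lambda$ and $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le\Lambda\|x-y\|$.

**Assumption 2.3 (One safe action, local feedback).** The agent knows $w\in(0,1]$ and $x^s\in D$ such that, for all $i\in[M]$, $f_i(x^s)\le-w$ and $\Gamma_i\supseteq\{x\in D:f_i(x)\ge-2w\}$.

An instance satisfying these assumptions is *admissible*. Put $F=\max\{-w,f_1,\dots,f_M\}$. First-order Taylor errors at distance $\ell$ are at most $\Lambda\ell^2/2$. Expanding at $(1-t)x+ty$ gives, for $t\in[0,1]$,
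$$F((1-t)x+ty)\le(1-t)F(x)+tF(y)+\tfrac\Lambda2t(1-t)\|x-y\|^2.\tag{1}$$

**Regret.** Let $K^\circ$ be the connected component of $\{x\in D:F(x)<0\}$ that contains $x^s$. Its closure $K$ is the *reachable set*. Let $x^*$ maximize $f_0$ on $K$, and define
$$\Delta(x)=f_0(x^*)-f_0(x),\qquad R_T=\sum_{t=1}^T\max\{\Delta(x_t),0\}.$$
For actions in $K$, this is the usual regret. No margin is required at $x^*$ or along the way to it.

## 3. Atlas-UCB

The algorithm first covers $K$ by local affine models of varying sizes, and then refines the promising ones. Given $\delta\in(0,1)$, set
$$a=260d\Lambda,\qquad A=128a,\qquad \iota=\log\frac{2(M+1)T}{\delta},\qquad\beta=9d\iota\log_2T.$$
Let $r_0$ be the largest power of two not exceeding $w/A$. A *scale* is a power of two $r\le r_0$. A point $z$ is *$r$-deep* if $F(z)\le-Ar^2$.

To *sample* a point at scale $r$ is to play it $\lceil2\iota r^{-4}\rceil$ times and average each reported value. Let $\mathcal E$ be the event that every completed average has error at most $r^2$, where $r$ is its scale. There are at most $T$ batches, so the Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E)\ge1-\delta$.

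All routines stop after round $T$. If a step is undefined, which cannot happen on $\mathcal E$, the agent plays $x^s$ from then on.

**Local Estimation.** The basic routine takes a scale $r$, an *anchor* $z$, and a compact convex *domain* $P$ with $z\in P\subseteq D\cap B(z,7r)$. Let $k=\dim P$. Determinants are taken in the span of $P-z$.

**Algorithm 1: Survey$(P,z,r)$**

1. Choose $p_1,\dots,p_k\in P$ maximizing $|\det(p_1-z,\dots,p_k-z)|$. Put $b_j=z+r(p_j-z)$. Sample the *nodes* $z,b_1,\dots,b_k$.
2. Let $\hat f_i$ be the affine interpolant of the averages at the nodes. Form it for $i=0$ and for each constraint that reports at all nodes. Let $\hat F$ be the maximum of $-w$ and the constraint interpolants.
3. Write $x=z+\sum_j\alpha_j(x)(b_j-z)$. If some $x\in P$ has $\|\alpha(x)\|=2$ and $\hat F(x)\le-ar^2$, replace a node $b_j$ with $|\alpha_j(x)|=2$ by $x$, sample it, and go to step 2. Otherwise return $(\hat f_0,\hat F)$.

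**Lemma 3.1.** *Let $z\in K^\circ$ be $r$-deep. On $\mathcal E$:*

*(a) Every safe point of $D\cap B(z,7r)$ lies in $K$, and it lies in $K^\circ$ if $F<0$ there.*

*(b) The survey plays only safe points of $P$ and uses at most $\beta r^{-4}$ rounds.*

*(c) Its output satisfies $|\hat F-F|\le ar^2$ and $|\hat f_0-f_0|\le ar^2$ at every point of $P$ where $\min\{F,\hat F\}\le ar^2$.*

Appendix A.1 contains the proof. The accuracy does not depend on how thin the safe part of $P$ is.

**Pure Exploration.** To *open a chart* $(z,\rho)$ is to run Survey$(D\cap B(z,7\rho),z,\rho)$. The chart then *proposes* every pair $(y,r)$ such that $r\in[\rho/8,2\rho]$ is a scale and
$$y\in D\cap B(z,3\rho+2r),\qquad \hat F(y)+a\rho^2\le-Ar^2.$$
A pair $(y,r)$ is *covered* if $\|y-z'\|+2r\le3\rho'$ for some opened chart $(z',\rho')$.

**Acting Optimistically.** The second phase keeps a queue of dyadic cubes. Consider a finished survey at scale $2r$, with domain $P'$ and output $(\hat f_0,\hat F)$. Its accuracy is $\varepsilon=4ar^2$. To *offer* a dyadic $r$-cube $Q$ from this survey, form
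$$O=\{x\in Q\cap P':\hat F(x)\le\varepsilon\}.$$
If $O\neq\emptyset$ and $Q$ has never been queued, queue it with *index* $\max_O\hat f_0+\varepsilon$, and record this survey as its *parent*. Write $Q^+=Q+B(0,3r)$.

**Algorithm 2: Atlas-UCB**

1. Open $(x^s,r_0)$. While some proposed pair is uncovered, open an uncovered proposed pair of largest scale.
2. From each chart $(z,\rho)$, offer the dyadic $(\rho/2)$-cubes that meet $B(z,3\rho)$.
3. Remove a cube $Q$ of largest index, and let $r$ be its side. Using its parent's $P',\hat f_0,\hat F,\varepsilon$, set
$$y\in\arg\max\{\hat f_0(x):x\in P'\cap Q^+,\ \hat F(x)+\varepsilon\le-Ar^2\},\tag{2}$$
$$P=\{x\in P'\cap Q^+:\hat f_0(x)\ge\hat f_0(y)-4\varepsilon\}.$$
4. Run Survey$(P,y,r)$, offer from it the $2^d$ dyadic children of $Q$, and go to step 3.

### 3.1. Theoretical guarantees for Atlas-UCB

Both phases use fine scales only near approximate Fritz John points, which we define as follows.

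**Definition 3.2.** A point $x\in D$ is *$(r,\theta)$-critical* if $F(x)\le Ar^2$ and, for some $\lambda\in[0,\theta]$,
$$(1-\lambda)F(y)-\lambda\big(f_0(y)-f_0(x)\big)\ge-3Ar^2\quad\text{for all }y\in D\cap B(x,r).\tag{3}$$
Here $0\le\theta\le1$. Let $N(r,\theta)$ be the number of dyadic $r$-cubes that contain such a point.

The value $\lambda=0$ describes a bottleneck. A small positive $\lambda$ describes a point where extra slack costs much reward.

**Lemma 3.3 (Exploration).** *On $\mathcal E$, every chart satisfies the hypothesis of Lemma 3.1, and step 1 lasts at most*
$$X=16^{d+1}\beta\Big(r_0^{-d-4}+\sum_rN(r,0)\,r^{-4}\Big)$$
*rounds, where $r$ ranges over scales. If step 1 ends, the balls $B(z,3\rho)$ of the charts cover $K$.*

**Lemma 3.4 (Optimism).** *On $\mathcal E$, steps 3 and 4 are well defined and satisfy the hypothesis of Lemma 3.1. For each removed $r$-cube $Q$, there is a power of two $\theta_Q\in[r,1]$ such that $Q$ contains an $(r,\theta_Q)$-critical point and every action of its survey has regret at most $20Ar^2/\theta_Q$.*

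**Theorem 3.5 (Regret Bound).** *On every admissible instance, with probability at least $1-\delta$, all actions lie in $K$ and*
$$R_T\le\Lambda\min\{T,X\}+20A\Big(\beta T\sum_{T^{-1/4}/2\le r\le r_0}\ \sum_{r\le\theta\le1}\frac{N(r,\theta)}{\theta^2}\Big)^{1/2},$$
*where $r$ and $\theta$ range over powers of two.*

These results are proved in Appendices A.2–A.4. None of them uses a perturbation.

## 4. Smoothed Regret

**Perturbation Model.** An adversary fixes differentiable functions $\bar f_1,\dots,\bar f_M$. The agent faces
$$f_i(x)=\bar f_i(x)+\gamma_i^\top x+c_i,\qquad(\gamma_i,c_i)\sim\mathcal N(0,\sigma^2I_{d+1})\text{ independently},$$
where $\sigma\in(0,1]$. The perturbation is drawn once. The algorithm knows neither the perturbation nor $\sigma$. Put
$$\kappa=\frac{2d\Lambda\log(3M)}{\sigma w}.$$
Constants hidden in $O(\cdot)$ exponents are absolute.

Let $\mathcal A$ be the event that the perturbed instance is admissible. Suppose the original instance meets the assumptions with $(\Lambda-1,2w)$ in place of $(\Lambda,w)$. Then $\mathcal A$ holds whenever all perturbation coordinates have absolute value at most $w/(d+1)$. So $\mathcal A$ fails with probability at most $2(d+1)M\exp(-w^2/(2(d+1)^2\sigma^2))$.

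Arbitrary smooth rewards are hard even without constraints, so we need a condition on the *unconstrained* problem. For $m>0$, let $n(m)$ be the least number of cubes of side $m$ that cover
$$S(m)=\{x\in D:\nabla f_0(x)^\top(y-x)\le m^2\text{ for all }y\in D\cap B(x,m)\}.$$
Set $n(m)=0$ if $f_0$ violates Assumption 2.2.

**Assumption 4.1 (Non-degenerate reward).** The reward is fixed, or is random and independent of the constraint perturbations. For some $n_0\ge1$, we have $\mathbb E\,n(m)\le n_0$ for all $m>0$.

**Lemma 4.2.** *(a) Suppose $f_0(x)=\mu^\top x$, and some $y^\circ\in D$ and $s\in(0,1]$ satisfy $\mu^\top(y^\circ-x)\ge s\|y^\circ-x\|^2$ on $D$. Then one can take $n_0=(3/s)^d$. In particular, this holds if $D$ is a Euclidean ball and $\|\mu\|_2\ge s$.*

*(b) Suppose $f_0(x)=\bar f_0(x)+\gamma_0^\top x$, with $\bar f_0$ any differentiable function and an independent $\gamma_0\sim\mathcal N(0,\sigma^2I_d)$. Then one can take $n_0=\kappa^{O(d)}$.*

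In case (a), the reward is not perturbed. The central estimate is the following.

**Theorem 4.3 (Few critical cells).** *Under Assumption 4.1, for every scale $r$ and every $\theta\in[r,1]$,*
$$\mathbb E\big[N(r,\theta)\mathbf 1_{\mathcal A}\big]\le\kappa^{O(d)}\,n_0\,\theta^2.$$
*For $\theta<1/4$, the factor $n_0$ can be dropped.*

The proof is in Appendix B.2. At most $d+2$ nearly active constraints certify a critical point, so a direct union bound would cost $M^{d+2}$. However, a Gaussian constraint that has a fair chance of being nearly active also has a fair chance of being violated. Since all other constraints must hold, the sum over certificates reduces to a product that is at most $e$.

**Theorem 4.4 (Main Theorem).** *Let $\delta\le1/T$ and suppose Assumption 4.1 holds. For every choice of $\bar f_1,\dots,\bar f_M$, Atlas-UCB has the following properties.*

*(i) On each instance in $\mathcal A$, all actions are safe with probability at least $1-\delta$.*

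*(ii) For $t\le T$, the probability that $\mathcal A$ holds and step 1 is unfinished after $t$ rounds is at most $\delta+\kappa^{O(d)}\log(T/\delta)/\sqrt t$.*

*(iii) The regret satisfies*
$$\mathbb E\big[R_T\mathbf 1_{\mathcal A}\big]\le\kappa^{O(d)}\sqrt{n_0T}\,\log^2(T/\delta).$$

Appendix B.3 derives this from Theorems 3.5 and 4.3. The guarantee is statistical, and we make no claim about running time.

**Extension: Separate Feedback Balls.** In the nonlinear model of Anonymous (2023), the reward is linear with $\|\mu\|_2\ge s$, and there are $M$ balls, each with its own constraint and safe action. Run step 1 in each ball, and then keep one queue of cubes labelled by their ball.

The proof of Lemma 3.4 still applies, because $\Delta\ge0$ on every reachable set and $x^*$ lies in one of them. The cell counts and the terms $r_0^{-d-4}$ add over the balls, so Appendix B.3 gives smoothed regret $\tilde O(\sqrt{MT})$. This is their affine rate, now for smooth constraints with no safety gap and no bound tying the radius to the curvature.

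## 5. Lower Bounds

Call an algorithm *safe* if, on every admissible instance, all its actions are safe with probability at least $3/4$.

**Theorem 5.1.** *Let $D=[0,1]^d$, $M=1$, $\Gamma_1=D$, $w=1/8$ and $\sigma\le1/(64d)$, with independent standard Gaussian noise. There are $\Lambda$ and $c_d>0$ depending only on $d$, and a known linear reward satisfying Lemma 4.2(a), such that the following holds for all sufficiently large $T$ and every safe algorithm.*

*(i) Some admissible instance has $\mathbb E R_T\ge T/6$.*

*(ii) If only the offset $c_1$ is perturbed, some $\bar f_1$ has $\mathbb E[R_T\mathbf 1_{\mathcal A}]\ge c_d\,\sigma^{-1}T^{(d+1)/(d+3)}$.*

*(iii) Under the full perturbation, some $\bar f_1$ has $\mathbb E[R_T\mathbf 1_{\mathcal A}]\ge c_d\,\sigma^{-(d+3)/4}\sqrt T$.*

*Parts (ii) and (iii) also hold if the reward is perturbed as in Lemma 4.2(b).*

All three parts use one hidden-passage construction (Appendix C). Thus the smoothed minimax regret is $\tilde\Theta(\sqrt T)$ in every fixed dimension, and the exponent of $1/\sigma$ is $\Theta(d)$. We do not determine the constant in that exponent.

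# Appendix

Appendix A analyzes the algorithm on a fixed instance, on the event $\mathcal E$. Appendix B treats the perturbation. Appendix C proves the lower bounds.

## A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

For safe $x\in D\cap B(z,7r)$ and $t\in(0,1]$, inequality (1) gives $F(x+t(z-x))\le-t(A-25\Lambda)r^2<0$. This proves (a).

*Accuracy near the nodes.* A constraint that is silent at some node is below $-2w+14\Lambda r\le-w$ throughout $P$, so it does not affect $F$ there.

For the reward and every other constraint, each average is within $r^2+\frac{49}2\Lambda r^2\le26\Lambda r^2$ of the Taylor polynomial at $z$. If $\|\alpha(x)\|\le4$, the interpolation weights at $x$ have absolute sum at most $1+8d$. Adding the Taylor error at $x$ gives
$$|\hat F(x)-F(x)|,\ |\hat f_0(x)-f_0(x)|\le26(8d+2)\Lambda r^2\le ar^2\quad\text{if }x\in P,\ \|\alpha(x)\|\le4.\tag{4}$$

*Part (b).* The initial nodes are within $7r^2$ of $z$, so they are safe. Later nodes are safe by (4).

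The absolute determinant starts at $r^k$ times its maximum over $P$, and it doubles at each replacement. Hence at most $1+d+d\log_2(1/r)$ points are sampled, each for at most $3\iota r^{-4}$ rounds. If $r^{-4}\le T$, the total is at most $\beta r^{-4}$. Otherwise the survey uses at most $T\le\beta r^{-4}$ rounds.

*Part (c).* By (4), it suffices to rule out $\|\alpha(x)\|>4$ at termination. In that case let $y=z+t(x-z)$ with $t=2/\|\alpha(x)\|<1/2$, so that $\|\alpha(y)\|=2$.

If $F(x)\le ar^2$, then (1) gives $F(y)\le(-A/2+a/2+7\Lambda)r^2\le-2ar^2$, so $\hat F(y)\le-ar^2$. If $\hat F(x)\le ar^2$, convexity of $\hat F$ gives $\hat F(y)\le\frac12(a-A)r^2+\frac12ar^2\le-ar^2$. Either conclusion contradicts termination. ∎

### A.2. Proof of Lemma 3.3

Since $3\rho+2r\le7\rho$, Lemma 3.1 shows inductively that every proposed pair $(y,r)$ has $y\in K^\circ$ and $y$ $r$-deep. Conversely, $2a\rho^2\le Ar^2$ for $r\ge\rho/8$, so Lemma 3.1(c) gives:

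(∗) If $r\in[\rho/8,2\rho]$ is a scale, $y\in D\cap B(z,3\rho+2r)$ and $F(y)\le-2Ar^2$, then $(z,\rho)$ proposes $(y,r)$.

*Coverage.* Suppose step 1 ends, and let $U$ be the union of the finitely many balls $B(z,3\rho)$. Take a safe $x\in D\cap B(z,3\rho)$, and put $r=\rho/8$ and $y=x+(z-x)/24$. Then $\|y-x\|\le r$, and (1) gives
$$F(y)\le-(A-\tfrac92\Lambda)\rho^2/24\le-2Ar^2.$$
By (∗), the pair $(y,r)$ is proposed, so some chart $(z',\rho')$ covers it. Thus $\|x-z'\|\le3\rho'-r$, and $x$ is interior to $U$.

It follows that $K^\circ\cap U$ is nonempty, open and closed in $K^\circ$. Hence $K^\circ\subseteq U$, and so $K\subseteq U$.

*Narrow points.* Call a safe $x$ *$r$-narrow* if $F>-2Ar^2$ on $D\cap B(x,r)$. Such a point is $(r,0)$-critical. It is also $2r$-narrow: if $q\in D\cap B(x,2r)$ had $F(q)\le-8Ar^2$, then (1) would give $F((x+q)/2)\le-2Ar^2$.

We claim that every chart $(y,r)$ with $r<r_0$ lies within $7r$ of a $2r$-narrow point. We use induction on the opening order. Let $(z,\rho)$ be a chart that proposed it.

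**Case 1: $r=2\rho$.** The point $z$ is within $7\rho$ of a $2\rho$-narrow point, which is also $2r$-narrow. Since $\|y-z\|\le7\rho$, the claim follows.

**Case 2: $r\le\rho$.** We show that $y$ itself is $2r$-narrow. Otherwise some $q\in D\cap B(y,2r)$ has $F(q)\le-2A(2r)^2$. Then $\|q-z\|\le3\rho+4r$, so $(q,2r)$ is proposed by (∗). Larger scales have priority, so $(q,2r)$ was covered when $(y,r)$ was chosen: $\|q-z'\|+4r\le3\rho'$ for some chart. This gives $\|y-z'\|+2r\le3\rho'$, although $(y,r)$ was uncovered.

*Counting.* Charts of the same scale $r$ are more than $r$ apart, since otherwise the earlier would cover the later. So at most $r_0^{-d}$ charts have scale $r_0$. For $r<r_0$, the charts of scale $r$ lie in $N(2r,0)$ cubes of side $16r$, so there are at most $16^dN(2r,0)$ of them. Multiplying by $\beta r^{-4}$ and summing gives the bound $X$. ∎

### A.3. Proof of Lemma 3.4

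We use induction on the order of removal. Let $Q$ be a removed $r$-cube, let $z'$ be its parent's anchor, and let $x\in O$ attain its index. Lemma 3.1(c) gives $F(x)\le2\varepsilon$. For both kinds of parent, $\|x-z'\|\le8r$.

**Step 1: The anchor exists.** Any $q\in P'\cap Q^+$ with $F(q)\le-Ar^2-2\varepsilon$ is feasible in (2). The point $q=x+\frac38(z'-x)$ lies in $P'\cap Q^+$, and (1) gives
$$F(q)\le(5a-\tfrac32A+8\Lambda)r^2\le-Ar^2-2\varepsilon.$$
So $y$ exists. By Lemma 3.1 for the parent, $y$ is $r$-deep and lies in $K^\circ$. Since $Q^+$ has side $7r$, the new survey satisfies the hypothesis of Lemma 3.1. In particular, $\Delta\ge0$ at all safe points of $D\cap Q^+$.

**Step 2: Discarded points have large regret.** Every safe $p\in P$ satisfies
$$\Delta(p)\le\Delta(y)+6\varepsilon.\tag{5}$$
We claim that
$$\Delta(p)<3\Delta(q)\quad\text{for all safe }p\in P\text{ and all safe }q\in(D\cap Q^+)\setminus P.\tag{6}$$
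If $q\in P'$, the definition of $P$ gives $\Delta(q)>\Delta(y)+2\varepsilon$, and (6) follows from (5).

Suppose $q\notin P'$. A parent chart $(z,\rho)$ would have $Q^+\subseteq B(z,5\rho)$, which would force $q\in P'$. So the parent is the survey of a cube $\tilde Q\supseteq Q$. Since $Q^+\subseteq\tilde Q^+$ and $P\subseteq P'$, the induction hypothesis gives (6).

**Step 3: Optimism.** Because $\Delta(x^*)=0\le\Delta(y)$, (6) shows that $x^*\in Q$ implies $x^*\in P$. Thus, whenever a cube containing $x^*$ is offered, $x^*\in O$. Any queued cube containing $x^*$ therefore has index at least $f_0(x^*)$.

By Lemma 3.3, such a cube is queued initially. At any later selection, a smallest such cube queued so far is still in the queue. Otherwise its children would have been offered, and a smaller one would have been queued. So the queue is never empty, and every removed cube has index at least $f_0(x^*)$. Hence $\Delta(x)\le2\varepsilon$, and
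$$\Delta(p)\le2\varepsilon+4\Lambda r\le10Ar\quad\text{for }p\in P.\tag{7}$$

**Step 4: Criticality.** Let $Y=D\cap B(x,r)$. If $F>-2Ar^2$ on $Y$, then (3) holds with $\lambda=0$, and (7) proves the lemma with $\theta_Q=r$.

Otherwise let $q$ maximize $f_0$ over $\{q'\in Y:F(q')\le-2Ar^2\}$. If $q\in P'$, it is feasible in (2), so $\Delta(y)\le\Delta(q)+2\varepsilon$. If $q\notin P'$, then (6) applies. In both cases, every safe $p\in P$ satisfies
$$\Delta(p)\le3\Delta(q)+8\varepsilon.\tag{8}$$

By the choice of $q$, we have $\max\{F+2Ar^2,\ f_0(q)-f_0\}\ge0$ on $Y$. Linearizing every $f_i$ at $x$ makes these two functions convex and changes each by at most $\Lambda r^2/2$. By the minimax theorem, there is $\lambda\in[0,1]$ with
$$(1-\lambda)(F+2Ar^2)+\lambda(f_0(q)-f_0)\ge-\Lambda r^2\quad\text{on }Y.$$
Put $G=f_0(x)-f_0(q)=\Delta(q)-\Delta(x)\ge-2\varepsilon$. Then, on $Y$,
$$(1-\lambda)F-\lambda(f_0-f_0(x))\ge\lambda G-(2A+\Lambda)r^2\ge-3Ar^2,$$
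which is (3).

Evaluating the first inequality at $x$ gives $\lambda G\le3Ar^2$. For $\lambda>0$, (8) now yields $\Delta(p)\le9Ar^2/\lambda+14\varepsilon\le10Ar^2/\lambda$. Together with (7), this gives $\Delta(p)\le10Ar^2/\max\{\lambda,r\}$. Let $\theta_Q$ be the least power of two that is at least $\max\{\lambda,r\}$. ∎

### A.4. Proof of Theorem 3.5

All actions lie in $K$ by Lemmas 3.1, 3.3 and 3.4. Each round of step 1 costs at most $\Lambda$.

Afterwards, each dyadic cube $Q$ is surveyed at most once, for $t_Q\le\beta r_Q^{-4}$ rounds, where $r_Q$ is its side. Its parent's survey was completed, so $(2r_Q)^{-4}\le T$. By Lemma 3.4 and the Cauchy–Schwarz inequality, these rounds cost at most
$$\sum_Qt_Q\frac{20Ar_Q^2}{\theta_Q}\le20A\Big(T\sum_Q\frac{t_Qr_Q^4}{\theta_Q^2}\Big)^{1/2}\le20A\Big(\beta T\sum_Q\theta_Q^{-2}\Big)^{1/2}.$$
At most $N(r,\theta)$ cubes have $(r_Q,\theta_Q)=(r,\theta)$. ∎

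## B. Proofs of Section 4

We write $U\lesssim V$ for $U\le\kappa^{O(1)}V$. For each dyadic cube $Q$ that meets $D$, fix a deterministic point $p_Q\in Q\cap D$. For $x\in D$ and $b\ge0$, convexity of $D$ gives
$$u^\top(y-x)\ge-br^2\ \text{ on }D\cap B(x,r)\quad\Longrightarrow\quad u^\top(y-x)\ge-br\max\{r,\|y-x\|\}\ \text{ on }D.\tag{9}$$

### B.1. Approximate normals and proof of Lemma 4.2

Let $Q$ be a dyadic $r$-cube and let $u\in r\mathbb Z^d$. Call $(Q,u)$ *normal*, with *witness* $x\in Q\cap D$, if $u^\top(y-x)\ge-10Ar^2$ for all $y\in D\cap B(x,r)$.

**Lemma B.1.** *For $R\ge r$, at most $\kappa^{O(d)}(R/r)^d$ normal pairs have a witness $x$ with $x-u$ in a given cube of side $R$.*

*Proof.* Cover that cube by at most $(2R/r)^d$ cubes of side $r$. Suppose $x-u$ and $x'-u'$ lie in the same one. Applying (9) to both pairs gives $(u-u')^\top(x-x')\le20Ar\max\{r,\|x-x'\|\}$. Hence
$$\|x-x'\|_2^2\le(20A+d)\,r\max\{r,\|x-x'\|\}.$$
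So $\|x-x'\|\le21Ar$ and $\|u-u'\|\le22Ar$. Each small cube therefore accounts for at most $\kappa^{O(d)}$ pairs. ∎

*Proof of Lemma 4.2.* (a) For $x\in S(m)$, (9) gives $s\|y^\circ-x\|^2\le m\max\{m,\|y^\circ-x\|\}$. Thus $S(m)\subseteq B(y^\circ,m/s)$. On a Euclidean ball of radius $R\le1/2$, the maximizer $y^\circ$ satisfies $\mu^\top(y^\circ-x)\ge\|\mu\|_2\|y^\circ-x\|_2^2/(2R)$.

(b) We may assume that $m<1$ and that $f_0$ satisfies Assumption 2.2. Let $r\in[m,2m)$ be a power of two. For $x\in S(m)$ in a dyadic $r$-cube $Q$, round $-\nabla f_0(x)$ to $u\in r\mathbb Z^d$. By (9), $(Q,u)$ is normal. Also $\|x-u\|\le3\Lambda$ and $\|u+\nabla f_0(p_Q)\|\le2\Lambda r$.

Lemma B.1 leaves a deterministic list of $\kappa^{O(d)}r^{-d}$ possible pairs. For each, the last inequality has probability at most $(4\Lambda r/\sigma)^d$. Finally, $2^d$ cubes of side $m$ cover $Q$. ∎

### B.2. Proof of Theorem 4.3

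We may assume $r\le\kappa^{-C}$ for a large absolute constant $C$. Otherwise $N(r,\theta)\le r^{-d}\le\kappa^{C(d+2)}\theta^2$. Condition on $f_0$, which we may assume satisfies Assumption 2.2.

For a dyadic $r$-cube $Q$ that meets $D$, write
$$p=p_Q,\qquad h=9Ar,\qquad g_0=-\nabla f_0(p),\qquad v_i=f_i(p),\quad g_i=\nabla f_i(p)\quad(i\in[M]).$$

**Step 1: A small certificate.** Suppose $\mathcal A$ holds and $x\in Q$ is $(r,\theta)$-critical with weight $\lambda$. Let $Y=D\cap B(x,r)$, which contains $Q\cap D$. Since $F(x)\le Ar^2$, every $v_i\le h$.

We find a set $I\subseteq[M]$ of size $k\le d+2$ with $|v_i|\le h$ on $I$, and nonnegative weights $\lambda_0,(\lambda_i)_{i\in I}$ that sum to one, with $\lambda_0\le2\theta$. They will be such that the affine function
$$H(y)=\lambda_0g_0^\top(y-x)+\sum_{i\in I}\lambda_i\big(v_i+g_i^\top(y-p)\big)$$
satisfies
$$H\ge-7Ar^2\text{ on }Y,\qquad H(x)\le2Ar^2.\tag{10}$$

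*Case 1: $F(x)<-7Ar$.* Then $F\le0$ on $Y$, and (3) at $y=x$ forces $\lambda\ge1/2$. Hence $f_0(x)-f_0(y)\ge-6Ar^2$ on $Y$. Take $I=\emptyset$ and $\lambda_0=1$, and linearize at $p$.

*Case 2: $F(x)\ge-7Ar$.* Then $F\ge-8Ar>-w$ on $Y$. So on $Y$ the maximum defining $F$ is attained by constraints with $|v_i|\le h$. Linearizing (3) at $p$ gives
$$\max_{i:|v_i|\le h}\Big[(1-\lambda)\big(v_i+g_i^\top(y-p)\big)+\lambda g_0^\top(y-x)\Big]\ge-4Ar^2\quad\text{on }Y.$$
The minimax theorem replaces the maximum by a single convex combination. Carathéodory's theorem for the vectors $(v_i,g_i)\in\mathbb R^{d+1}$ reduces its support to at most $d+2$ indices. Take $\lambda_0=\lambda$. The bound on $H(x)$ follows from $F(x)\le Ar^2$.

**Step 2: Discretization.** Let $g=\lambda_0g_0+\sum_{i\in I}\lambda_ig_i$ and $\phi_Q(g)=\min_{y\in Q\cap D}g^\top(y-p)$. By (10), $\min_{Q\cap D}H\in[-7Ar^2,2Ar^2]$. Also $|\lambda_0g_0^\top(p-x)|\le2\theta\Lambda r$. Therefore
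$$g^\top(y-x)\ge-9Ar^2\text{ on }Y,\qquad\Big|\sum_{i\in I}\lambda_iv_i+\phi_Q(g)\Big|\le8A\theta r.\tag{11}$$

Let $m\le1$ be the least power of two with $m\ge\max\{r,1-\lambda_0\}$. Then $\|g+\nabla f_0(x)\|_1\le3\Lambda m$. With (9) and (11), this gives $x\in S(10Am)$.

Round $g$ to $u\in r\mathbb Z^d$. Then $(Q,u)$ belongs to the set $\mathcal P_m$ of normal pairs that have a witness $x\in S(10Am)$ with $\|u+\nabla f_0(x)\|\le4\Lambda m$. This set does not depend on the constraints. When the witness ranges over one cube of side $10Am$, the vector $x-u$ ranges over a cube of side $\lesssim m$. Lemma B.1 gives
$$|\mathcal P_m|\le\kappa^{O(d)}\,n(10Am)\,(m/r)^d.\tag{12}$$

If $I=\emptyset$, then $m=r$ and $\theta\ge1/2$. By (12), such cubes contribute at most $\kappa^{O(d)}n_0\theta^2$ in expectation. Assume from now on that $k\ge1$.

Round each weight down to a multiple $\bar\lambda_i$ of $r$. Since $\phi_Q$ is $r$-Lipschitz for $\|\cdot\|_1$, the following events hold:

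- $E_1$: $|v_i|\le h$ for $i\in I$, and $v_j\le h$ for $j\notin I$.
- $E_2$: $\big|\sum_{i\in I}\bar\lambda_iv_i+\phi_Q(u)\big|\lesssim\theta r$.
- $E_3$: $\big\|\bar\lambda_0g_0+\sum_{i\in I}\bar\lambda_ig_i-u\big\|\lesssim r$.

We take a union bound over $(m,Q,u,I,\bar\lambda)$. From here on we do not use $\mathcal A$, so all probabilities refer to the unconditioned Gaussian perturbation.

For given $m$ and $I$, the number of possible $\bar\lambda$ is at most
$$\kappa^{O(d)}\,\theta\,m\,r^{-k}.\tag{13}$$
To see this, note that any $k$ rounded weights leave at most $k+1$ choices for the last one. If $\theta\ge1/4$, each constraint weight has at most $2m/r$ choices, and $m^k\le m$. If $\theta<1/4$, then $m=1$, the weight $\bar\lambda_0$ has at most $3\theta/r$ choices, and $k-1$ further weights have at most $2/r$ choices each.

**Step 3: Probability of one certificate.** If $m>8(d+2)r$, then $1-\lambda_0>m/2$, so some $i_*\in I$ has $\bar\lambda_{i_*}\ge m/(4(d+2))$. Given $v=(v_1,\dots,v_M)$, the gradients $g_i$ for $i\in[M]$ are independent Gaussians with covariance
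$$\sigma^2\Big(I_d-\frac{pp^\top}{1+\|p\|_2^2}\Big)\succeq\frac{\sigma^2}{1+d}I_d.$$
Integrating over $g_{i_*}$ gives
$$\mathbb P(E_3\mid v)\le\kappa^{O(d)}(r/m)^d.\tag{14}$$
For $m\le8(d+2)r$, (14) is trivial.

The values $(v_i)_{i\in I}$ allowed by $E_1\cap E_2$ form a set of volume at most $\kappa^{O(d)}\theta r^k$. For $\theta\ge1/4$, this follows from $E_1$ alone. For $\theta<1/4$, we have $m=1$, and $E_2$ confines $v_{i_*}$ to an interval of length $\lesssim\theta r$ once the other values are fixed.

Let $\pi_i$ be the supremum of the density of $v_i$ on $[-h,h]$, and let $q_i=\mathbb P(v_i>h)$. By independence,
$$\mathbb P(E_1\cap E_2)\le\kappa^{O(d)}\theta r^k\prod_{i\in I}\pi_i\prod_{j\notin I}(1-q_j).\tag{15}$$

**Step 4: Summing over $I$.** We claim that $\pi_i\lesssim q_i+1/M$. Let $\varphi$ be the standard normal density, and put $L=\sqrt{2\log M}$ and $\eta=1/(1+L)$. The standard deviation of $v_i$ is at least $\sigma$, and $2h/\sigma\le\eta$ because $r\le\kappa^{-C}$.

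Let $t$ be the standardized value of a point of $[-h,h]$. If $|t|\ge L$, then $\varphi(t)\le1/M$. Otherwise
$$q_i\ge\int_{t+\eta}^{t+2\eta}\varphi\ \ge\ \eta\,\varphi(t)\,e^{-2\eta(L+\eta)}\ \ge\ e^{-2}\eta\,\varphi(t).$$
This proves the claim. Consequently
$$\sum_{|I|\le d+2}\ \prod_{i\in I}\pi_i\prod_{j\notin I}(1-q_j)\le\kappa^{O(d)}\prod_{i=1}^M\Big[\Big(q_i+\frac1M\Big)+(1-q_i)\Big]\le e\,\kappa^{O(d)}.\tag{16}$$

**Step 5: Conclusion.** By (13)–(16), each pair in $\mathcal P_m$ contributes probability at most $\kappa^{O(d)}\theta^2m(r/m)^d$. By (12), the total is at most
$$\kappa^{O(d)}\theta^2\sum_m m\,n(10Am),$$
where $m$ ranges over powers of two in $[r,1]$. Averaging over $f_0$ bounds the sum by $2n_0$. If $\theta<1/4$, only $m=1$ occurs, and $n(10A)\le1$. ∎

### B.3. Proof of Theorem 4.4

Part (i) is contained in Theorem 3.5.

Let $b=16^{d+1}\beta$, and note that $\beta\lesssim\log^2(T/\delta)$. Since $N(r,0)\le N(r,r)$ and these counts are integers,
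$$\min\{t,X\}\le\sqrt{t\,b\,r_0^{-d-4}}+\sum_rN(r,r)\min\{t,br^{-4}\}.$$
Theorem 4.3 gives $\mathbb E[N(r,r)\mathbf 1_{\mathcal A}]\le\kappa^{O(d)}r^2$. The series $\sum_r\min\{tr^2,br^{-2}\}$ is geometric on each side of $r=(b/t)^{1/4}$, so it is at most $3\sqrt{bt}$. Hence
$$\mathbb E\big[\min\{t,X\}\mathbf 1_{\mathcal A}\big]\le\kappa^{O(d)}\sqrt{\beta t}.\tag{17}$$
Part (ii) follows from Lemma 3.3 and Markov's inequality.

For (iii), inequality (17) with $t=T$ bounds the first term of Theorem 3.5. The double sum in the second term has $O(\log^2T)$ summands. By Theorem 4.3, each has expectation at most $\kappa^{O(d)}n_0$ on $\mathcal A$. Jensen's inequality therefore bounds the expected second term by $\kappa^{O(d)}\sqrt{n_0\beta T}\log T$. The complement of $\mathcal E$ adds at most $\Lambda\delta T\le\Lambda$. ∎

## C. Proof of Theorem 5.1

**Construction.** Write $x=(u,h)\in[0,1]^{d-1}\times[0,1]$. Let $x^s=0$ and $\mu=(\frac1{64d},\dots,\frac1{64d},1)$. Lemma 4.2(a) applies with $s=1/(64d)$.

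We choose below a curvature $\nu\in\{0,\sigma\}$, a number $\epsilon\in(0,\sigma]$ and an integer $n\ge1$ such that
$$n\sqrt\epsilon\le1/4,\qquad\nu dn^2\le1.$$
Tile $\mathbb R^{d-1}$ by cubes of side $\sqrt\epsilon$, and colour them by their grid coordinates modulo $n$. There are $J=n^{d-1}$ colours.

Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to $1$ at its centre. Let $\psi_j$ be the sum of its rescaled copies on the cubes of colour $j$. For $d=1$, take $J=1$ and $\psi_1=1$. Then $\sum_j\psi_j^2\le1$, and the first two derivatives of $\epsilon\psi_j$ are bounded in terms of $d$ alone.

With $u_0$ the centre of $[0,1]^{d-1}$, define
$$\bar f^{\,j}(u,h)=\nu\|u-u_0\|_2^2-(h-\tfrac12)^2-4\epsilon\psi_j(u).$$
Add $\gamma^\top x+c$. In parts (i) and (ii), $\nu=0$ and $\gamma=0$. In part (iii), $\nu=\sigma$. Completing the squares gives
$$f^j=b+\nu\|u-u_*\|_2^2-(h-h_*)^2-4\epsilon\psi_j(u),$$
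where $u_*$, $h_*$ and $b-c$ depend only on $\gamma$. When $\nu=0$, take $u_*=u_0$.

Let $G$ be the event that $\|\gamma\|\le\sigma/4$ and $b\in[\epsilon,2\epsilon]$. The first condition implies $\|u_*-u_0\|\le1/8$, $|h_*-\frac12|\le1/16$ and $|b-c|\le d\sigma$. Hence $\mathbb P(G)\ge c_d\epsilon/\sigma$ in parts (ii) and (iii), where $c_d>0$ may change from line to line. In part (i), fix $c=\epsilon$, so that $G$ holds.

**The passage is open.** Fix a perturbation in $G$. On the face $h=0$, we have $f^j\le2\epsilon+d\sigma-(7/16)^2\le-1/8$. So $f^j$ is admissible for a suitable $\Lambda$ depending only on $d$.

Some cube of colour $j$ has a centre $u'$ with $\|u'-u_*\|\le n\sqrt\epsilon$. Along the line $u=u'$, we have $f^j\le2\epsilon+\epsilon-4\epsilon<0$. Thus $(u',1)$ is reachable. Since $\|\mu-e_d\|_1\le1/32$, every action with $h\le h_*$ has regret at least $7/16-1/32\ge1/3$.

**The passage cannot be verified.** Consider the admissible constraint
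$$f^\varnothing=b+\nu\|u-u_*\|_2^2+(h-h_*)|h-h_*|.$$
It makes every action with $h>h_*$ unsafe. So under $f^\varnothing$, a safe algorithm keeps $h\le h_*$ for all $T$ rounds with probability at least $3/4$.

On $\{h\le h_*\}$, we have $f^\varnothing-f^j=4\epsilon\psi_j$. Stop the interaction when an action with $h>h_*$ is first chosen, before its feedback arrives. By the chain rule, the laws of the stopped histories satisfy
$$\frac1J\sum_j\mathrm{KL}(\mathbb P_\varnothing\,\|\,\mathbb P_j)\le\frac{8\epsilon^2T}{J}.$$
Suppose $\epsilon^2T\le J/64$. Then Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. On average over $j$, the algorithm therefore keeps $h\le h_*$ under $f^j$ with probability at least $1/2$.

Integrating over $G$, which does not depend on $j$, we find a single $j$ with
$$\mathbb E[R_T\mathbf 1_{\mathcal A}]\ge\mathbb P(G)\,T/6.$$

**Choice of parameters.** For large $T$, the following choices meet all the conditions above and give the three bounds.

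- For (i), take $n=1$ and $\epsilon=1/(8\sqrt T)$.
- For (ii), take $n=\lfloor1/(4\sqrt\epsilon)\rfloor$ and $\epsilon=c_dT^{-2/(d+3)}$, with $c_d$ small.
- For (iii), take $n=\lfloor(d\sigma)^{-1/2}\rfloor$ and $\epsilon=\frac18\sqrt{J/T}$.

If the reward is also perturbed, add the condition $\|\gamma_0\|\le\sigma$ to $G$. This multiplies $\mathbb P(G)$ by a constant depending only on $d$. It also ensures $\|\mu+\gamma_0-e_d\|_1\le1/32$, which is the only property of the reward that the argument used. ∎
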